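\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On the Minima SGD Selects Under Any Order of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which minimum Stochastic Gradient Descent (SGD) selects when its batches arrive in an arbitrary order: reshuffled, shuffled once, independent, or chosen by someone who watches the run.

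We prove a deterministic theorem that follows SGD through its whole slow motion along a manifold of minima, for orders whose gradient errors partly cancel over time. For overparameterized models at small learning rate, the velocity is the sum of two forces. The first descends the trace of the gradient covariance and does not depend on the order. The second is a combination of Lie brackets, weighted by the signed areas that the filtered residuals sweep. We compute these areas for random reshuffling at every epoch length, for sampling with replacement, and for any sequence of permutations of a fixed dataset. The algorithms can select different minima.

We then determine how much a chosen order can achieve, on data with many repeated examples and nondegenerate residuals. Permutations can make SGD follow a path of minima, in a number of epochs independent of the learning rate, if and only if the path respects the conservation laws of the model. Under explicit nondegeneracy conditions, reordering alone can take a two-layer ReLU network to any optimal predictor with the same sign pattern.
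\end{abstract}

\section{Introduction}

\subsection{The Question and its Background}

Let $L(\theta)=\frac1n\sum_{z\in D}L(\theta,z)$ be an empirical loss. SGD with learning rate $\eta$ and batch size $b$ performs the updates
\begin{equation}\label{eq:sgd}
\theta_{t+1}\ =\ \theta_t-\eta\nabla L(\theta_t,B_t),\qquad L(\theta,B):=\frac1b\sum_{z\in B}L(\theta,z).
\end{equation}
We call the sequence $B_0,B_1,\dots$ the \emph{order}. An order is \emph{without replacement} if the $k=n/b$ batches of each epoch partition $D$. Random reshuffling draws a new uniform permutation in each epoch, and Shuffle Once reuses the first one.

The minima of an overparameterized model typically form a manifold $\Gamma$. Gradient descent stops on it. If the model does not fit every example exactly, SGD keeps moving along it. Beneventano \cite{ben} asks which minima SGD without replacement is attracted to, and whether they differ from those of SGD with replacement. That paper expands one epoch in expectation, allowing $c:=\eta k$ to be of order one, and leaves the selected minima open. Our analysis differs in two respects.
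\begin{itemize}
\item \textbf{The whole trajectory.} We follow a single run for the order of $\eta^{-2}$ steps that it needs to travel a distance of order one along $\Gamma$.
\item \textbf{Arbitrary orders.} The main theorem is about a fixed sequence of batches. It needs no independence, exchangeability or mixing, so the batches may be chosen adaptively.
\end{itemize}

\subsection{Informal Overview of the Results}

Suppose that the losses depend on the parameters through features $f_1(\theta),\dots,f_q(\theta)$, for instance the predictions on the distinct training inputs. Let $\Sigma$ be the covariance of the per-example gradients and $P$ the projection onto the tangent space of $\Gamma$. The order defines a path in $\R^q$, obtained by passing the residuals of the successive batches through a linear filter.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:forces}]
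Let $b=1$ and let $\eta$ be small. Take an order without replacement, with $\eta^2n$ small, whose gradient errors over $j$ consecutive steps add up to $O(j^\beta)$ for some $\beta<2/3$. If its path sweeps signed area at rate $\Omega_{ij}$ in the $(i,j)$ plane, then in the time $\tau=\eta^2t$ SGD follows
\[
\dot y\ =\ \underbrace{-\tfrac14P\nabla\tr\Sigma}_{\text{the same for every order}}\ +\ \underbrace{\sum_{i<j}\Omega_{ij}\,P[\nabla f_i,\nabla f_j]}_{\text{the whole effect of the order}},
\]
where $[\cdot,\cdot]$ is the Lie bracket of vector fields.
\end{theorem}

\subsection{With \textit{vs} Without Replacement}

A penalty on $\tr\Sigma$ appears in the one-epoch expansions of \cite{smith,roberts,ben}, and \cite{ben} traces it to the dependence between batches. For the models above, Theorem \ref{thm:random} shows that independent batches produce the same penalty with the same coefficient. The two algorithms differ in the second force.
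\begin{mdframed}
Sampling with replacement generates a bracket force. Reshuffling damps each of its components by an explicit factor, which rises from $0$ to $1$ as $c=\eta k$ goes from $0$ to $\infty$.
\end{mdframed}
In a least-squares problem with three parameters and two examples, reshuffling goes to the flattest minimum, while SGD with replacement leaves that minimum and settles at a sharper one (\S\ref{sec:example}).

\subsection{Steering by Reordering}

A random order sweeps little area. A chosen one can sweep much more, and it can also activate iterated brackets. Theorem \ref{thm:steer} characterizes the paths of minima that can be followed in this way.
\begin{mdframed}
On data with many repeated examples and nondegenerate residuals, the conservation laws of the model are the only obstruction to moving SGD along $\Gamma$ by permuting the data.
\end{mdframed}
For the two-layer networks of Corollary \ref{cor:nets}, these laws place no constraint on the function that the network computes.

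\subsection{Outline}

We review earlier work in \S\ref{sec:prev} and state the general theorem in \S\ref{sec:main}. We split the motion into the two forces in \S\ref{sec:forces}, compare the usual algorithms in \S\ref{sec:compare}, and treat chosen orders in \S\ref{sec:steer}. Limitations are collected in \S\ref{sec:concl}. The proofs are in the appendices.

\section{Previous Work and Challenges}\label{sec:prev}

\paragraph{Independent noise.}
Slow motion along a manifold of minima was studied for label noise by Blanc et al.\ \cite{blanc} and by Damian, Ma and Lee \cite{damian}. Li, Wang and Arora \cite{lwa} used a theorem of Katzenberger \cite{katz} to obtain the limit for general independent noise. Following an observation of \cite{damian}, they also proved that the limit need not be a gradient flow. Shalova et al.\ \cite{shalova} treat many other forms of independent noise injection. In these arguments the fresh noise has conditional mean zero. For Shuffle Once this fails completely, since after one epoch every future batch is known.

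\paragraph{Dependent batches.}
Smith et al.\ \cite{smith} and Roberts \cite{roberts} expand one epoch when $c$ is small. Beneventano \cite{ben} sums all the powers of the Hessian in this expansion and places the third derivative of the loss in the error. Near $\Gamma$, that error term is in general as large as the main one once $c$ is of order one, so we keep both. Lie brackets appear in short-time expansions of sequential updates in \cite{dherin,sweeney}. Perko \cite{perko} proposes a continuous-time model of SGD without replacement with additive noise.

\paragraph{The tools.}
The fact that oscillating inputs produce a drift equal to area times bracket is classical in control theory \cite{sussmann} and in rough path theory \cite{fgl}. We control the remainders with a discrete form of Young's inequality \cite{young}, which takes the place of martingale estimates. Our contribution is to make this mechanism quantitative for SGD over the full slow time scale, to evaluate it for the standard algorithms, and to identify what a chosen order can reach.

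\section{The Trajectory Under an Arbitrary Order}\label{sec:main}

\subsection{Notations and Setting}

We write $\E_z$ for the average over $z\in D$. The gradient error at step $t$ is the vector field
\[
\xi_t\ :=\ \nabla L(\cdot,B_t)-\nabla L .
\]

\begin{setting}\label{set:general}
$\Gamma\subset\R^d$ is a smooth embedded submanifold. The sets $\Gamma_0\subset\Gamma_1\subset\Gamma$ are compact, $\Gamma_0$ lies in the relative interior of $\Gamma_1$, and $U\supset\Gamma_1$ is open in $\R^d$. The losses are $C^4$ on $U$ and $\|\nabla L\|_{C^3(U)}\le M$. We have $\eta\le1$. At each $y\in\Gamma_1$ the gradient $\nabla L(y)$ vanishes, the kernel of $H(y):=\nabla^2L(y)$ is $T_y\Gamma$, and the other eigenvalues lie in $[\gamma,\,2/\eta-\gamma]$, where $\gamma>0$.
\end{setting}

Let $P(y)$ be the orthogonal projection onto $T_y\Gamma$, and put $\nabla_\Gamma:=P\nabla$ and $A:=I-\eta H$. For a function on $\Gamma_1$, the norm $\|\cdot\|_\Gamma$ is its supremum plus its Lipschitz constant. We fix an exponent $\beta\in(\frac12,1]$.

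\begin{definition}
An order is \emph{$\rho$-balanced} on a range of times starting at $0$ if, in that range,
\begin{align}
\eta\,\|\xi_s+\dots+\xi_{t-1}\|_{C^2(U)}\ &\le\ \rho\,\big(\eta(t-s)\big)^\beta\qquad\text{for }0<t-s\le\lceil1/\eta\rceil,\label{eq:B1}\\
\eta\,\|P(\xi_0+\dots+\xi_{t-1})\|_\Gamma\ &\le\ \rho .\label{eq:B2}
\end{align}
\end{definition}

Condition \eqref{eq:B2} is empty if each $L(\cdot,z)$ is constant on $\Gamma$. Without replacement, it only concerns the current epoch, because complete epochs sum to zero.

\subsection{The Main Result}

For each $y\in\Gamma_1$, define the response of the dynamics linearized at $y$, and the tangential push that it creates:
\begin{equation}\label{eq:W}
x_0=0,\qquad x_{t+1}=Ax_t-\eta\xi_t,\qquad
W_t:=-\eta\sum_{s<t}P\Big(\nabla\xi_s\,x_s+\tfrac12\nabla^3L[x_s,x_s]\Big).
\end{equation}
All the coefficients are evaluated at $y$. Thus $W_t$ is a tangent vector field on $\Gamma_1$. It is an explicit quadratic function of the errors, and computing it does not require running SGD.

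\begin{theorem}\label{thm:main}
In Setting \ref{set:general}, let $T,h>0$. Let $(V_\tau)_{0\le\tau\le T}$ be tangent vector fields, measurable in $\tau$, with $\|V_\tau\|_\Gamma\le M$. Assume that the solution of $\dot y=V_\tau(y)$, $y(0)=\theta_0$, stays in $\Gamma_0$ up to time $T$. Assume that for $t\le T/h$ the order is $\rho$-balanced, where $\rho^2\ge h/\eta$, and that
\[
\Big\|W_t-\int_0^{ht}V_\tau\,d\tau\Big\|_\Gamma\ \le\ \eps .
\]
Put $\delta:=(\rho+\eps)\,\eta\rho^2/h$. If $\delta\le1/C$, then
\[
\max_{t\le T/h}\,|\theta_t-y(ht)|\ \le\ C\delta .
\]
The constant $C$ depends only on $\Gamma,\Gamma_0,\Gamma_1,U,M,\gamma,\beta,T$. It does not depend on the order or on $n,b,\eta,h$.
\end{theorem}

Here $h$ is the amount of slow time per step. Suppose that sums of $j$ consecutive errors are $O(j^\beta)$ and that \eqref{eq:B2} holds. Then $\rho$ is of order $\eta^{1-\beta}$, and for $h=\eta^2$ and $\eps=O(\rho)$ we get $\delta=O(\eta^{2-3\beta})$. The theorem therefore tolerates every exponent below $2/3$, whereas random orders have exponent $1/2$ up to logarithms.

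The two terms of $W_t$ correspond to the two lines of work in \S\ref{sec:prev}. Under reshuffling, the mean of the first is the tangential part of the regularizing step of \cite{ben}. Under independent sampling the first has mean zero, and the second produces the drift of \cite{blanc,damian,lwa}. We show next that their sum has a simple form.

\section{The Two Forces}\label{sec:forces}

\begin{setting}\label{set:features}
We have $L(\theta,z)=\ell_z(f(\theta))$, where $f$ is a smooth map from an open set $O\subset\R^d$ to $\R^q$ whose Jacobian $J$ has rank $q$. The $\ell_z$ are $C^4$, with derivatives of orders one to four bounded by $M$ on the unit ball. Their mean $\ell$ satisfies $\nabla\ell(0)=0$ and $\nabla^2\ell(0)=I$. We take $\Gamma=f^{-1}(0)$.
\end{setting}

Any nondegenerate local minimum of $\ell$ takes this form after an affine change of the features. For small $\eta$, Setting \ref{set:general} holds around every compact subset of $\Gamma$ (with a larger $M$), and \eqref{eq:B2} is empty. Define the residuals, their covariance, and the tangent kernel by
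\[
r_z:=\nabla\ell_z(0),\qquad r_t:=\frac1b\sum_{z\in B_t}r_z,\qquad N:=\E_z[r_zr_z^\top],\qquad K:=JJ^\top .
\]
On $\Gamma$ we have $H=J^\top J$, and the gradient covariance is $\Sigma=J^\top NJ$.

Write $u\wedge v:=uv^\top-vu^\top$. The filtered residuals and the signed areas that they sweep are
\begin{equation}\label{eq:phi}
\varphi_0=0,\qquad\varphi_{t+1}=(I-\eta K)\varphi_t-\eta r_t,\qquad
\cA_t:=\frac12\sum_{s<t}\varphi_s\wedge(\varphi_{s+1}-\varphi_s).
\end{equation}
They depend on $y\in\Gamma$ only through $K(y)$. For an antisymmetric $q\times q$ matrix $\Omega$, let
\[
\cB[\Omega]:=\sum_{i<j}\Omega_{ij}\,P[\nabla f_i,\nabla f_j],\qquad
[\nabla f_i,\nabla f_j]=\nabla^2f_j\nabla f_i-\nabla^2f_i\nabla f_j .
\]

\begin{theorem}\label{thm:forces}
In Setting \ref{set:features}, every $\rho$-balanced order with $\rho\le1$ satisfies
\[
W_t\ =\ -\frac{\eta^2}4\sum_{s<t}\nabla_\Gamma|\nabla L(\cdot,B_s)|^2\ +\ \cB[\cA_t]\ +\ O(\rho^2+\eta^2t\rho)
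\]
in the norm $\|\cdot\|_\Gamma$. If $b=1$ and the order is without replacement, the sum equals $t\,\nabla_\Gamma\tr\Sigma+O(n)$, whatever the permutations are.
\end{theorem}

For some models $\cB=0$, and the second force is absent for every order. This holds when $q=1$. It also holds for commuting parametrizations in the sense of \cite{commuting}, such as diagonal linear networks.

\section{Comparison between SGDs}\label{sec:compare}

\subsection{Reshuffling at Every Epoch Length}

By SGD with replacement we mean that the batches are independent uniform subsets of size $b$. Each batch then has the same law as under reshuffling. Assume $k\ge2$ and put $\kappa:=(k-1)/(n-1)\in[\frac1{2b},\frac1b]$. With $e(x):=\int_0^1e^{-xu}\,du$, define
\[
\chi(x,x'):=1+2\,\frac{e(x)-e(x')}{x-x'},
\]
extended by continuity to $x=x'$, and set $\chi(\infty,\infty):=1$. In an orthonormal eigenbasis of $K(y)$, with eigenvalues $\lambda_i$, let
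\begin{equation}\label{eq:Omega}
\Omega^c_{ij}\ :=\ \chi(c\lambda_i,c\lambda_j)\ \frac{\lambda_i-\lambda_j}{2(\lambda_i+\lambda_j)}\ N_{ij}.
\end{equation}

\begin{theorem}\label{thm:random}
In Setting \ref{set:features}, fix $b$ and let $\eta\to0$ with $\eta k\to c\in[0,\infty]$. The dataset may vary, provided that $f$, $N$ and $M$ stay fixed. Assume that the solution of
\begin{equation}\label{eq:ode}
\dot y\ =\ -\tfrac14\nabla_\Gamma\tr\Sigma+\cB[\Omega^c],\qquad y(0)=\theta_0\in\Gamma,
\end{equation}
exists on $[0,T]$. Then random reshuffling satisfies
\[
\max_{\eta^2\kappa t\le T}\,|\theta_t-y(\eta^2\kappa t)|\ \longrightarrow\ 0\qquad\text{in probability.}
\]
The same holds for SGD with replacement, for any $k\ge2$, with $\Omega^\infty$ in place of $\Omega^c$.
\end{theorem}

For a fixed dataset, the last assertion is the limit of \cite{lwa} written in another form.

The factor $\chi(x,x')$ is the average of $2\int_0^1u(1-e^{-wu})\,du$ over $w$ between $x$ and $x'$. Hence $\chi(c\lambda_i,c\lambda_j)$ increases with $c$, and
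\[
0\le\chi(x,x')\le\frac{x+x'}3,\qquad 0\le1-\chi(x,x')\le\frac2{xx'} .
\]
This gives three conclusions.
\begin{itemize}
\item \textbf{Short epochs.} For $c=0$, reshuffling is the gradient flow of $\frac14\tr\Sigma$ on $\Gamma$.
\item \textbf{Long epochs.} For $c=\infty$, reshuffling has the same limit as SGD with replacement.
\item \textbf{Agreement at every length.} If $\cB=0$, or if $N$ commutes with $K$ along $\Gamma$, both algorithms follow that gradient flow at the same speed for every $c$. This covers the case $\Sigma=H$, where $N=I$. It also covers the model $\theta_1\theta_2x$ of \cite[Figure 1]{ben}, where $q=1$. In that example, any difference in speed vanishes as $\eta\to0$.
\end{itemize}

\subsection{An Example with Different Minima}\label{sec:example}

Let $\theta=(u,w)\in\R\times\R^2$ and $b=1$. Take two examples, with $\ell_\pm(f)=\frac12|f\mp(1,1)|^2$, and
\[
f(u,w)=\sqrt{1+u^2}\,\big(w_1\cos u+w_2\sin u,\ \ 2(w_2\cos u-w_1\sin u)\big).
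\]
The global minima form the line $\Gamma=\{w=0\}$. On it, $K=(1+u^2)\operatorname{diag}(1,4)$, all entries of $N$ equal $1$, and
\[
\tr\Sigma=\tr H=5(1+u^2),\qquad P[\nabla f_1,\nabla f_2]=-4(1+u^2)\,\partial_u,\qquad\Omega^\infty_{12}=-\tfrac3{10}.
\]
Theorem \ref{thm:random} gives
\[
\text{reshuffling: }\ \dot u=-\tfrac52u,\qquad\qquad\text{with replacement: }\ \dot u=\tfrac1{10}(4u-3)(3u-4).
\]
The first flow converges to the flattest minimum $u=0$. The second converges to $u=\frac34$ from every $u(0)<\frac43$, including $u(0)=0$.

\subsection{Shuffle Once and Other Permutations}

For an ordering $\sigma=(z_1,\dots,z_n)$ of $D$, define
\[
V^\sigma:=-\frac14\nabla_\Gamma\tr\Sigma+\frac1{2n}\sum_{i<j}P\big[\nabla L(\cdot,z_i),\nabla L(\cdot,z_j)\big].
\]

\begin{theorem}\label{thm:fixed}
In Setting \ref{set:features}, fix the dataset, a compact set $\Gamma_0\subset\Gamma$ and $T>0$, and let $b=1$. Run SGD with any orderings $\sigma_0,\sigma_1,\dots$ in the successive epochs. Let $y(0)=\theta_0$ and $\dot y=V^{\sigma_j}(y)$ for $jn\eta^2\le\tau<(j+1)n\eta^2$. If $y$ stays in $\Gamma_0$ up to time $T$ and $\eta\le1/C$, then
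\[
\max_{\eta^2t\le T}|\theta_t-y(\eta^2t)|\le C\eta^{1/3},
\]
with $C$ independent of the orderings. The fields $V^\sigma$ all coincide if and only if every bracket $[\nabla L(\cdot,z),\nabla L(\cdot,z')]$ is normal to $\Gamma$.
\end{theorem}

Reversing $\sigma$ changes the sign of the bracket term, so that term has mean zero. This is why Shuffle Once and reshuffling agree in the one-epoch expectation of \cite{ben}. In a long run, however, Shuffle Once keeps the field $V^\sigma$ of its seed. Unless the brackets are normal to $\Gamma$, its limiting dynamics remain random as $\eta\to0$.

\section{Steering by Reordering}\label{sec:steer}

\subsection{Literature Review}

Shumailov et al.\ \cite{shumailov} showed experimentally that reordering clean data can change the behavior of the trained model. Conservation laws point in the other direction. For example, gradient flow on a ReLU network preserves the difference between the squared outgoing and incoming weights of each neuron \cite{du}. Marcotte, Gribonval and Peyr\'e \cite{marcotte} count such laws by means of the Lie algebra generated by the gradients of the model. We use the same algebra, for one fixed dataset.

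\subsection{The Paths that SGD Can Be Made to Follow}

We stay in Setting \ref{set:features}. Let $\mathfrak g(\theta)$ be the span at $\theta$ of the fields $\nabla f_i$ and all their iterated brackets. A \emph{complete set of conservation laws} is a smooth map $\Psi:O\to\R^p$ of rank $p\ge0$ with $\ker D\Psi(\theta)=\mathfrak g(\theta)$ for all $\theta$. By the Frobenius theorem, one exists locally wherever $\dim\mathfrak g$ is locally constant.

Let $D$ consist of $n/n_0$ copies of a fixed list $D_0$ of $n_0$ examples. Fix $b$ and $c\in(0,\infty)$, and put $\eta=c/k$. Below, $k$ ranges over the integers for which $n_0$ divides $n=kb$.

\begin{definition}
A continuous path $\omega:[0,1]\to\Gamma$ is \emph{traceable} if for every $\delta>0$ there are an integer $E$ and a continuous nondecreasing surjection $\psi:[0,Ec]\to[0,1]$ with the following property. For all large $k$, some order without replacement makes SGD, started at $\omega(0)$, satisfy
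\[
|\theta_t-\omega(\psi(\eta t))|\le\delta\qquad\text{for }0\le t\le Ek .
\]
\end{definition}

\begin{theorem}\label{thm:steer}
Assume that $N$ is invertible and that $\Psi$ is a complete set of conservation laws. A continuous path in $\Gamma$ is traceable if and only if $\Psi$ is constant along it. For a given traceable path and a given $\delta$, one epoch suffices if $c$ is large enough.
\end{theorem}

Steering takes $O(\eta^{-1})$ steps, so it ends long before the penalty on $\tr\Sigma$ has any effect. The training loss stays within $O(\delta^2)$ of its value on $\Gamma$ throughout.

\begin{corollary}\label{cor:nets}
Consider the square loss on distinct inputs $\bx_1,\dots,\bx_q\in\R^{d_0}$, $d_0\ge2$, each of which occurs in $D_0$ with at least two different labels. Let $\theta_0$ and $\theta^*$ be global minima, and assume that the gradients of the $q$ predictions are linearly independent at $\theta_0$. Assume one of the following.
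\begin{enumerate}
\item[(i)] The model is the ReLU network $\sum_{l=1}^pa_l\langle w_l,\bx\rangle_+$. All the numbers $a_l$ and $\langle w_l,\bx_i\rangle$ are nonzero and have the same signs at $\theta_0$ and $\theta^*$. The sets $S_l:=\{\bx_i:\langle w_l,\bx_i\rangle>0\}$ are pairwise distinct, and each spans $\R^{d_0}$.
\item[(ii)] The model is the quadratic network $|\theta^\top\bx|^2$ with $\theta\in\R^{d_0\times d_0}$, and $\theta_0$ is invertible. The inputs span $\R^{d_0}$ and no two are orthogonal.
\end{enumerate}
Then for every $\delta>0$ there is $E$ such that, for all large $k$, some $E$ permutations of $D$ take SGD from $\theta_0$ to within $\delta$ of parameters that compute the same function as $\theta^*$ on all of $\R^{d_0}$. The training loss stays within $\delta$ of its minimum at every step.
\end{corollary}

\subsection{Where is the Catch?}

The construction uses knowledge of the model and of its starting point, and it needs many copies of each example. The number of epochs does not depend on $\eta$, but we give no bound on it in terms of the dimension or of $\delta$. For ReLU networks, the result is confined to one sign pattern.

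\section{Conclusions and Limitations}\label{sec:concl}

\paragraph{Limitations.}
All our runs start on $\Gamma$, and the constants depend on the smallest nonzero Hessian eigenvalue. If the model fits every example exactly, the residuals vanish and SGD does not move on $\Gamma$. Theorem \ref{thm:main} allows learning rates up to a fixed margin below the stability threshold, but we evaluate its drift only for $\eta\to0$. If per-example gradients have tangential components, independent sampling violates \eqref{eq:B2}, and its limit is the diffusion of \cite{lwa}. The comparisons of \S\ref{sec:compare} do not cover that case.

\paragraph{Conclusions.}
For the overparameterized models studied here, the penalty on gradient variance comes from the discreteness of the steps and is shared by the usual variants of SGD. The order of the data acts through Lie brackets. For random orders this action is as large as the penalty and can change the selected minimum. For chosen orders it can be much larger, and then only the conservation laws restrict it.

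\begin{thebibliography}{99}\small
\bibitem{abb} A. Agrachev, D. Barilari, U. Boscain. \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2019.
\bibitem{ben} P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT, 2020.
\bibitem{damian} A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
\bibitem{dherin} B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. Preprint, 2023.
\bibitem{ds} P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.
\bibitem{du} S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
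\bibitem{fgl} P. Friz, P. Gassiat, T. Lyons. Physical Brownian motion in a magnetic field as a rough path. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{katz} G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem{lwa} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{commuting} Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
\bibitem{marcotte} S. Marcotte, R. Gribonval, G. Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.
\bibitem{perko} S. Perko. Towards continuous-time approximations for stochastic gradient descent without replacement. arXiv:2512.04703, 2025.
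\bibitem{roberts} D. A. Roberts. SGD implicitly regularizes generalization error. arXiv:2104.04874, 2021.
\bibitem{shalova} A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
\bibitem{shumailov} I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.
\bibitem{smith} S. L. Smith, B. Dherin, D. G. T. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
\bibitem{sussmann} H. J. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. IEEE CDC, 1991.
\bibitem{sweeney} J. Sweeney. Optimizer memory makes shuffle order a first-order source of fine-tuning noise. arXiv:2606.29554, 2026.
\bibitem{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
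\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}

Constants depend only on the quantities listed in the theorem. Since $\rho\le\delta$, we may assume that $\rho$ is small. Let $m=\lceil1/\eta\rceil$, so that $1\le\eta m\le2$. A \emph{window} is a set of times $\{s,\dots,s'\}$ with $s'-s\le m$ and $s'\le T/h$. For a sequence $X$ on a window, with values in a normed space, put
\[
[X]:=\max_t|X_t|+\max_{t\ne t'}\frac{|X_t-X_{t'}|}{(\eta|t-t'|)^\beta}.
\]
If $X_s=0$ and $|X_{t+1}-X_t|\le\eta a$ for all $t$, then $[X]\le Ca$.

\subsection{(Step 1) Two Estimates on a Window}

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(i)] Let $X_t:C^2(U;\R^d)\to\R^d$ be linear maps and $S_t=\eta\sum_{s\le j<t}X_j\xi_j$. Then $[S]\le C\rho[X]$, where $[X]$ is taken over $\{s,\dots,s'-1\}$.
\item[(ii)] Fix $y\in\Gamma_1$. If $v_{t+1}=Av_t+S_{t+1}-S_t$ and $S_s=0$, then $|v_t-A^{t-s}v_s|\le C[S]$ and $[v]\le C(|v_s|+[S])$.
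\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R(t,t')=\eta\sum_{t\le j<t'}(X_j-X_t)\xi_j$. It vanishes if $t'=t+1$. For $t<i<t'$ we have
\[
R(t,t')=R(t,i)+R(i,t')+(X_i-X_t)\,\eta\sum_{i\le j<t'}\xi_j ,
\]
and by \eqref{eq:B1} the last term is at most $\rho[X](\eta(t'-t))^{2\beta}$. Halve the interval repeatedly. At depth $l$ there are at most $2^l$ intervals of length at least two, and each has length at most $2^{1-l}(t'-t)$. Since $2\beta>1$, summing over $l$ gives $|R(t,t')|\le C\rho[X](\eta(t'-t))^{2\beta}$. Finally, $S_{t'}-S_t=R(t,t')+X_t\,\eta\sum_{t\le j<t'}\xi_j$, and we apply \eqref{eq:B1} once more.

(ii) The sequence $w=v-S$ satisfies $w_{t+1}=Aw_t-\eta HS_t$. Since $\|A\|\le1$, this gives the first bound. The second follows from $w_{t+1}-w_t=-\eta Hv_t$.
\end{proof}

\subsection{(Step 2) The Linear Response is Small}

We claim that
\begin{equation}\label{eq:xsmall}
\|x_t\|_\Gamma\le C\rho\qquad\text{for all }t\le T/h .
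\end{equation}
Put $\tilde A=A-\gamma\eta P$. Then
\[
x_t=-\eta P\sum_{s<t}\xi_s-(I-P)\,\eta\sum_{s<t}\tilde A^{\,t-1-s}\xi_s .
\]
The first term is bounded by \eqref{eq:B2}. We have $\|\tilde A(y)\|\le1-\gamma\eta$ and $\|\tilde A-I\|_\Gamma\le C\eta$. The product rule for Lipschitz constants then gives
\[
\|\tilde A^j\|_\Gamma\le Ce^{-\gamma\eta j/2},\qquad\|\tilde A^{j+1}-\tilde A^j\|_\Gamma\le C\eta e^{-\gamma\eta j/2}.
\]
Cut the second sum into blocks of $m$ terms, counting backwards from $t$. By summation by parts and \eqref{eq:B1}, the $l$-th block has norm at most $C\rho e^{-\gamma l/2}$. Summing over $l$ proves \eqref{eq:xsmall}.

\subsection{(Step 3) Expansion on One Window}

Fix a window and a reference point $y\in\Gamma_1$. Put $u_t=\theta_t-y$ and $v_t=u_t-x_t(y)$, and assume $|v_s|\le\rho$. Then $|u_s|\le C\rho$, and
\[
u_{t+1}=Au_t-\eta\big(\nabla L(y+u_t)-Hu_t\big)-\eta\,\xi_t(y+u_t).
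\]
Let $a_t$ be the norm $[u]$ over $\{s,\dots,t\}$. While $a_t$ is small, the points $y+u_j$, $j\le t$, lie in a ball contained in $U$, and evaluation at these points defines maps with $[X]\le C(1+a_t)$. Lemma \ref{lem:window} gives $a_{t+1}\le C(\rho+\rho a_t+a_t^2)$. For small $\rho$, induction on $t$ yields $[u]\le C\rho$.

Subtracting the recursion for $x_t$, we obtain
\begin{equation}\label{eq:v}
v_{t+1}=Av_t-\eta\big(\nabla L(y+u_t)-Hu_t\big)-\eta\big(\xi_t(y+u_t)-\xi_t(y)\big).
\end{equation}
The maps $\xi\mapsto\xi(y+u_t)-\xi(y)$ have $[X]\le C\rho$. By Lemma \ref{lem:window},
\begin{equation}\label{eq:vbound}
|v_{s'}-A^{s'-s}v_s|\le C_1\rho^2,\qquad[v]\le C(|v_s|+\rho^2).
\end{equation}
Next, the maps
\[
\xi\ \longmapsto\ \xi(y+u_t)-\xi(y)-\nabla\xi(y)x_t\ =\ \big(\xi(y+u_t)-\xi(y)-\nabla\xi(y)u_t\big)+\nabla\xi(y)v_t
\]
have $[X]\le C([u]^2+[v])$. Also,
\[
\nabla L(y+u_t)-Hu_t=\tfrac12\nabla^3L[x_t,x_t]+O(\rho^3+\rho[v]).
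\]
Multiply \eqref{eq:v} by $P$, use $PA=P$, and sum over the window. Lemma \ref{lem:window}(i) gives
\begin{equation}\label{eq:tangent}
Pv_{s'}-Pv_s=W_{s'}(y)-W_s(y)+O(\rho^3+\rho|v_s|).
\end{equation}

\subsection{(Step 4) Moving the Reference Point}

Choose $r>0$ such that every point of $\Gamma$ within $2r$ of $\Gamma_0$ lies in $\Gamma_1$. Let $C_0=2C_1/(1-e^{-\gamma})$. Suppose that $s'=s+m$, that $y$ is within $r$ of $\Gamma_0$, and that $|v_s|\le C_0\rho^2$. By \eqref{eq:vbound}, $v_{s'}=O(\rho^2)$.

Let $y'$ be the point of $\Gamma$ nearest to $y+Pv_{s'}$. Then $y'=y+Pv_{s'}+O(\rho^4)$, and $y'\in\Gamma_1$. By \eqref{eq:xsmall}, the remainder relative to the new reference point is
\[
v':=\theta_{s'}-y'-x_{s'}(y')=(I-P(y))v_{s'}+O(\rho^3).
\]
Since $\|(I-P)A^m\|\le e^{-\gamma}$, estimate \eqref{eq:vbound} gives, for small $\rho$,
\[
|v'|\le e^{-\gamma}C_0\rho^2+C_1\rho^2+O(\rho^3)\le C_0\rho^2 .
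\]
Since $P$ is Lipschitz, we also have $P(y')v'=O(\rho^3)$.

Start from $y_0=\theta_0$, where the remainder is zero, and iterate. As long as the reference points stay within $r$ of $\Gamma_0$, \eqref{eq:tangent} shows that they satisfy
\begin{equation}\label{eq:yj}
y_{j+1}-y_j=(W_{(j+1)m}-W_{jm})(y_j)+O(\rho^3),\qquad|y_{j+1}-y_j|\le C\rho^2 .
\end{equation}
Moreover, $|\theta_t-y_j|\le C\rho$ on the window that starts at $jm$, including the last, incomplete one.

\subsection{(Step 5) Summing Up}

Put $\tau_j=hjm$ and $G_j=W_{jm}-\int_0^{\tau_j}V_\tau\,d\tau$, so that $G_0=0$ and $\|G_j\|_\Gamma\le\eps$. Summation by parts and \eqref{eq:yj} give
\[
\sum_{i<j}(G_{i+1}-G_i)(y_i)=G_j(y_{j-1})-\sum_{0<i<j}\big(G_i(y_i)-G_i(y_{i-1})\big)=O(\eps+\eps j\rho^2).
\]
We have $j\le T\eta/h$ and $\eta\rho^2/h\ge1$. So this error and the accumulated remainder $O(j\rho^3)$ are both $O(\delta)$. Hence
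\[
y_j=y_0+\sum_{i<j}\int_{\tau_i}^{\tau_{i+1}}V_\tau(y_i)\,d\tau+O(\delta).
\]
The points $y(\tau_j)$ satisfy the same relation, with an error $O(hm)=O(\rho^2)$. The discrete Gronwall inequality gives $|y_j-y(\tau_j)|\le C\delta$. If $\delta$ is small, $y_j$ is therefore within $r$ of $\Gamma_0$, and by induction the construction continues up to time $T/h$. On the window that starts at $jm$ we conclude that $|\theta_t-y(ht)|\le C(\rho+\delta+\rho^2)\le C\delta$. \qed

\section{Proof of Theorem \ref{thm:forces}}

We have $\nabla L(\theta,B)=J(\theta)^\top\nabla\ell_B(f(\theta))$, where $\ell_B$ is the mean of the $\ell_z$ over $B$. On $\Gamma$ this gives $\xi_t=J^\top r_t$. Since $AJ^\top=J^\top(I-\eta K)$, it follows that $x_t=J^\top\varphi_t$. Differentiating and using $PJ^\top=0$, we get for every vector $x$
\[
P\nabla\xi_t\,x=\sum_i(r_t)_i\,P\nabla^2f_i\,x,\qquad\tfrac12P\nabla^3L[x,x]=\sum_i(Jx)_i\,P\nabla^2f_i\,x .
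\]
Now $Jx_s=K\varphi_s$, and $\Delta\varphi_s:=\varphi_{s+1}-\varphi_s=-\eta(r_s+K\varphi_s)$. Therefore
\[
W_t=\sum_{i,j}\Big(\sum_{s<t}\Delta\varphi_s\,\varphi_s^\top\Big)_{ij}P\nabla^2f_i\nabla f_j .
\]
Put $Q_t=\sum_{s<t}\Delta\varphi_s\Delta\varphi_s^\top$. Telescoping $\varphi_s\varphi_s^\top$ splits the inner matrix into its symmetric and antisymmetric parts:
\begin{equation}\label{eq:split}
\sum_{s<t}\Delta\varphi_s\,\varphi_s^\top=\tfrac12\big(\varphi_t\varphi_t^\top-Q_t\big)-\cA_t .
\end{equation}
Since $\nabla K_{ij}=\nabla^2f_i\nabla f_j+\nabla^2f_j\nabla f_i$, we obtain the exact identity
\begin{equation}\label{eq:exact}
W_t=-\frac14\sum_{i,j}\big(Q_t-\varphi_t\varphi_t^\top\big)_{ij}\nabla_\Gamma K_{ij}+\cB[\cA_t].
\end{equation}
By \eqref{eq:xsmall}, $\varphi_t=K^{-1}Jx_t$ is $O(\rho)$ in $\|\cdot\|_\Gamma$. Hence, in the same norm,
\begin{equation}\label{eq:Q}
Q_t-\varphi_t\varphi_t^\top=\hat Q_t+O(\rho^2+\eta^2t\rho),\qquad\hat Q_t:=\eta^2\sum_{s<t}r_sr_s^\top .
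\end{equation}
On $\Gamma$ we have $|\nabla L(\cdot,B_s)|^2=r_s^\top Kr_s$, which proves the expansion. If $b=1$, these functions sum over a complete epoch to $n\tr(NK)=n\tr\Sigma$. \qed

\section{Proof of Theorem \ref{thm:random}}

Let $\Gamma_0$ be a compact neighborhood of $y([0,T])$ in $\Gamma$. Choose $\Gamma_1$ and a small bounded neighborhood $U$ as in Setting \ref{set:general}, with $f(U)$ inside the unit ball. Take $h=\eta^2\kappa$, $\beta=0.54$ and $\rho=\eta^{0.45}$.

\subsection{(Step 1) Random Orders are Balanced}

Consider the sum of $\nabla\ell_{B_t}-\nabla\ell$ over $j\le\lceil1/\eta\rceil$ consecutive steps. Under reshuffling, complete epochs cancel, and at most two samples without replacement remain. We apply Hoeffding's inequality, which holds with and without replacement \cite{hoeffding}. At a fixed point, the sum and its first two derivatives are at most $\sqrt j\log(1/\eta)$, except with a probability smaller than every power of $\eta$.

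Take a union bound over all such runs of steps before time $T/h$ and over an $\eta$-net of the unit ball. Between net points, the bound on the fourth derivatives costs $O(j\eta)=O(1)$. Thus, with probability tending to one, the left side of \eqref{eq:B1} is always at most $C\eta\sqrt j\log(1/\eta)$. This is at most $\rho(\eta j)^\beta$ for small $\eta$.

\subsection{(Step 2) Reduction to Two Quadratic Forms}

Define
\[
Y_t:=-\eta\sum_{s<t}r_s\varphi_s^\top=\eta^2\sum_{s'<s<t}r_sr_{s'}^\top(I-\eta K)^{s-1-s'} .
\]
The matrix $\big(\sum_{s<t}\Delta\varphi_s\varphi_s^\top-Y_t\big)K=-\eta\sum_{s<t}K\varphi_s\varphi_s^\top K$ is symmetric. Together with \eqref{eq:split} and \eqref{eq:Q}, this gives, for $t\le T/h$,
\begin{equation}\label{eq:lyap}
K\cA_t+\cA_tK=\tfrac12(K\hat Q_t-\hat Q_tK)+KY_t^\top-Y_tK+O(\rho).
\end{equation}
The map $X\mapsto KX+XK$ has an inverse that is smooth in $K\succ0$. So \eqref{eq:exact} becomes
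\[
W_t=\mathcal L(\hat Q_t,Y_t)+O(\rho)\qquad\text{in }\|\cdot\|_\Gamma,
\]
where $\mathcal L$ is a linear map that depends smoothly on $y$ and does not depend on $\eta$.

\subsection{(Step 3) Concentration}

Let $X=(X_1,X_2,\dots)$ list the residuals of the examples in the order in which reshuffling visits them. We claim that $\operatorname{Var}(X^\top GX)\le C\|G\|_F^2$ for every finite symmetric block matrix $G$.

The spectral gap of random transpositions \cite{ds} gives, for a function $g$ of a uniform permutation of $n$ items,
\[
\operatorname{Var}g\le\frac1{2n}\sum_{i<j}\E\big(g-g\circ(ij)\big)^2 .
\]
By the Efron--Stein inequality, these bounds add over independent epochs. Swapping the positions $i$ and $j$ changes $X^\top GX$ by at most
\[
C\big(|(GX)_i|+|(GX)_j|+|G_{ii}|+|G_{jj}|+|G_{ij}|\big).
\]
So the variance is at most $C(\E|GX|^2+\|G\|_F^2)$. The claim follows from $\E XX^\top\preceq2\|N\|I$. For independent batches, the Efron--Stein inequality applied to the $r_t$ gives the same bound directly.

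Regard $Y_t$ as a function of $K$ in a convex set $\{aI\prec K\prec a'I\}$, $a>0$, that contains $K(\Gamma_1)$. There, the derivatives of order $l$ of $(I-\eta K)^j$ are bounded by $C_le^{-a\eta j/2}$. Hence each entry of each derivative of $Y_t-Y_s$ is a quadratic form with $\|G\|_F^2\le C_l\eta^3(t-s)$. The same holds for $\hat Q_t-\hat Q_s$. Let $Z_t$ be the pair $(\hat Q_t,Y_t)$ minus its mean. Integrating in $K$ and using the Sobolev embedding $H^l\subset C^1$ for large $l$, we get
\[
\E\|Z_t-Z_s\|_{C^1}^2\le C\eta^3(t-s).
\]
Each interval $[0,t)$ is a union of dyadic intervals, at most one of each length. By the Cauchy--Schwarz inequality, $\E\max_{t\le T/h}\|Z_t\|_{C^1}^2\le C\eta\log^2(1/\eta)$. Thus $\max_t\|Z_t\|_{C^1}\le\rho$ with probability tending to one.

\subsection{(Step 4) Taking the Expectation}

For both algorithms $\E r_tr_t^\top=\kappa N$. For $s\ne t$, the matrix $\E r_tr_s^\top$ equals $-N/(n-1)$ if the two steps belong to the same reshuffled epoch, and it vanishes otherwise. With replacement we therefore have $\E Y_t=0$. Under reshuffling,
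\begin{equation}\label{eq:meanY}
\frac1h\E(Y_{t+1}-Y_t)=-\frac N{k-1}\sum_{0\le j<(t\bmod k)}(I-\eta K)^j .
\end{equation}
For $ht\le\tau<h(t+1)$, put $V^\eta_\tau:=\mathcal L\big(N,\frac1h\E(Y_{t+1}-Y_t)\big)$. These fields are bounded in $\|\cdot\|_\Gamma$, uniformly in $\eta$ and $\tau$.

If $c<\infty$, an epoch takes a slow time $hk\to0$. The average of \eqref{eq:meanY} over an epoch converges, uniformly on $\Gamma_1$, to $-Ns_c(K)$, where
\[
s_c(\lambda)=\int_0^1(1-u)e^{-c\lambda u}\,du .
\]
For $c>0$ this is a limit of Riemann sums. For $c=0$, all the powers tend to $I$ and the average of $(t\bmod k)/(k-1)$ is $\frac12$. If $c=\infty$, then \eqref{eq:meanY} is $O(1/(\eta k))$, and we put $s_\infty=0$. This is also the value for sampling with replacement.

Substituting $N$ and $-Ns_c(K)$ into \eqref{eq:lyap} gives the area rate
\[
\frac{\frac12(\lambda_i-\lambda_j)-\big(\lambda_is_c(\lambda_i)-\lambda_js_c(\lambda_j)\big)}{\lambda_i+\lambda_j}\,N_{ij}.
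\]
For $0<c<\infty$ we have $\lambda s_c(\lambda)=(1-e(c\lambda))/c$, so this equals $\Omega^c_{ij}$. The cases $c=0$ and $c=\infty$ are immediate. Hence $\int_0^\tau V^\eta\to\tau V$ uniformly, where $V$ is the field in \eqref{eq:ode}.

The fields are uniformly Lipschitz. Approximating $y(\cdot)$ by step functions therefore shows that $\int_0^\tau(V^\eta_s-V)(y(s))\,ds\to0$ uniformly in $\tau$. By Gronwall's inequality, the solutions $y^\eta$ of $\dot y^\eta=V^\eta_\tau(y^\eta)$ converge uniformly to $y$, and in particular they stay in $\Gamma_0$. By Steps 1--3, with probability tending to one, Theorem \ref{thm:main} applies to $V^\eta$ with $\eps=O(\rho)$. It gives $\max_t|\theta_t-y^\eta(ht)|=O(\rho^3/\eta)=O(\eta^{0.35})$. \qed

\section{Proof of Theorem \ref{thm:fixed}}

Since $n$ is fixed, all sums of consecutive errors are bounded. For small $\eta$, the order is thus $\rho$-balanced with $\beta=0.54$ and $\rho=\eta^{0.45}$. The partial sums of the $r_t$ are also bounded, so summation by parts in $\varphi_t=-\eta\sum_{s<t}(I-\eta K)^{t-1-s}r_s$ gives $\|\varphi_t\|_\Gamma=O(\eta)$. Hence $\Delta\varphi_t=-\eta r_t+O(\eta^2)$.

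Because $\sum_zr_z=0$, an epoch with ordering $(z_1,\dots,z_n)$ increases $\cA_t$ by
\[
\frac{\eta^2}2\sum_{i<j}r_{z_i}\wedge r_{z_j}+O(\eta^3).
\]
On $\Gamma$ we have $P\nabla^2L(\cdot,z)=\sum_i(r_z)_iP\nabla^2f_i$, and therefore $\cB[r_z\wedge r_{z'}]=P[\nabla L(\cdot,z),\nabla L(\cdot,z')]$. By Theorem \ref{thm:forces}, we can apply Theorem \ref{thm:main} with $h=\eta^2$ and $\eps=O(\rho)$. The resulting error is $O(\eta^{0.35})$.

If all the brackets are normal to $\Gamma$, the fields $V^\sigma$ coincide. Conversely, swapping two adjacent examples $z,z'$ changes $V^\sigma$ by $\pm\frac1nP[\nabla L(\cdot,z),\nabla L(\cdot,z')]$. \qed

\section{Proof of Theorem \ref{thm:steer}}

\subsection{(Step 1) Necessity}

Each step of SGD is a combination of the $\nabla f_i(\theta_t)$, so it lies in $\ker D\Psi(\theta_t)$. In a compact neighborhood of the path, it therefore changes $\Psi$ by $O(\eta^2)$. The total change in $Ek$ steps is $O(Ec\eta)$, which tends to zero. Every point of a traceable path is within $\delta+o(1)$ of an iterate. Letting $k\to\infty$ and then $\delta\to0$ shows that $\Psi$ is constant along the path.

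\subsection{(Step 2) A Control System}

Assume now that $\Psi$ is constant along $\omega$. In this appendix $\tau$ denotes the time $\eta t$. Given a small control $\nu(\tau)\in\R^q$, give the example $z\in D_0$ the weight
\[
\alpha_z(\tau)=\frac{1+\langle r_z,\nu(\tau)\rangle}{n_0}.
\]
These weights are positive and sum to one. If $\nu$ integrates to zero over an epoch, then each $\alpha_z$ integrates to $c/n_0$. The weighted gradient flow is
\begin{equation}\label{eq:control}
\dot\Theta=-\sum_{z\in D_0}\alpha_z\nabla L(\Theta,z)=-J(\Theta)^\top\big(\nabla\ell(f)+N(f)\nu\big),\qquad N(f):=\E_z\big[\nabla\ell_z(f)\,r_z^\top\big],
\end{equation}
where $f=f(\Theta)$. The matrix $N(0)=N$ is invertible. So, near $\Gamma$, any curve with $\dot\Theta=J(\Theta)^\top v(\tau)$ solves \eqref{eq:control} with the control
\begin{equation}\label{eq:nu}
\nu=-N(f)^{-1}\big(v+\nabla\ell(f)\big).
\end{equation}

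\subsection{(Step 3) Short Legs with Controls of Mean Zero}

The level set of $\Psi$ that contains $\omega$ is a manifold. The fields $\nabla f_i$ are tangent to it, and together with their iterated brackets they span its tangent spaces. Define the distance between two of its points as the infimum of $\int|v|$ over the curves $\dot\Theta=J^\top v$ that join them. The Chow--Rashevskii theorem \cite[Chapter 3]{abb} states that, on each connected component, this distance is finite and induces the usual topology.

Put $\Delta=\min(1,c/3)$ and let $\eps>0$ be small. Constants in this step may depend on $\Delta$ and $\omega$, but not on $\eps$. By uniform continuity, we can cut $\omega$ into finitely many arcs of Euclidean diameter at most $\eps$, whose endpoints are joined by curves with $\int|v|\le\eps$. Run one of these curves in time $\Delta$, with $|v|\le\eps/\Delta$. Along it $|f|\le C\eps$, so the control \eqref{eq:nu} satisfies $|\nu|\le C\eps$. Let $y'\in\Gamma$ be its endpoint and put $\mu=\int\nu=O(\eps)$.

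To cancel $\mu$, continue from $y'$ with a constant $v=\zeta$ for a time $\Delta$, and then with $v=-\zeta$ for a time $\Delta$. The second half retraces the first, so the curve returns exactly to $y'$, and the contributions of $N(f)^{-1}v$ to $\int\nu$ cancel. On the first half, $f=\tau K(y')\zeta+O(|\zeta|^2)$. The integral of $\nu$ over the excursion is therefore
\[
-2\int_0^\Delta N(f)^{-1}\nabla\ell(f)\,d\tau=-\Delta^2N^{-1}K(y')\zeta+O(|\zeta|^2).
\]
This is a $C^2$ function of $\zeta$ with invertible derivative at zero, uniformly for $y'$ on the compact path. By the inverse function theorem, it equals $-\mu$ for some $|\zeta|\le C\eps$.

For each arc we have built a \emph{leg} of duration $3\Delta\le c$. It joins the endpoints of the arc and stays within $C\eps$ of every point of the arc. Its control satisfies $|\nu|\le C\eps$ and $\int\nu=0$.

Place one leg in each epoch, and fill the remaining time with $\nu=0$, during which $\Theta$ rests on $\Gamma$. Let $\psi$ run through each arc during the corresponding leg. For small $\eps$, the weights are positive and $|\Theta(\tau)-\omega(\psi(\tau))|\le\delta/2$. If $c\ge3$, the legs do not depend on $c$. So for large $c$ they all fit in the first epoch.

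\subsection{(Step 4) From Weights to Permutations}

In each epoch, stamp the $i$-th copy of $z$ with the time at which the integral of $\alpha_z$ from the start of the epoch reaches $i\eta/b$. Since $(n/n_0)\eta/b=c/n_0$, every copy receives exactly one stamp. Sort the copies by their stamps and cut the list into batches. This is an order without replacement.

The number of stamps of $z$ up to time $\tau$ is within $1$ of $\frac b\eta\int_0^\tau\alpha_z$, and the total number of stamps is within $n_0$ of $b\tau/\eta$. Hence the number of copies of $z$ in $B_0,\dots,B_{t-1}$ is within $n_0+1$ of $\frac b\eta\int_0^{\eta t}\alpha_z$. The curve $\Theta$ is Lipschitz and does not depend on $k$. Summation by parts therefore gives, for $t\le Ek$,
\[
\Theta(\eta t)=\Theta(0)-\eta\sum_{s<t}\nabla L(\Theta(\eta s),B_s)+O(\eta).
\]
Comparing with \eqref{eq:sgd} and using Gronwall's inequality, we get $|\theta_t-\Theta(\eta t)|=O(\eta)$. This is at most $\delta/2$ for large $k$. \qed

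\section{Proof of Corollary \ref{cor:nets}}

Let $f_i$ be the prediction at $\bx_i$ minus the mean label at $\bx_i$, multiplied by the square root of the frequency of $\bx_i$. With the loss $\frac12(\text{prediction}-\text{label})^2$, we have $\ell(f)=\frac12|f|^2+\text{const}$. The matrix $N$ is diagonal, and its entries are the label variances, which are positive. Since $J(\theta_0)$ has rank $q$ and $\theta_0$ is a minimum, $f(\theta_0)=0$. Hence also $f(\theta^*)=0$. It remains to find a complete set of conservation laws and a suitable path, and then to apply Theorem \ref{thm:steer}.

\paragraph{ReLU networks.}
Let $O$ be the set of parameters with the same signs as $\theta_0$. On $O$, the predictions are a fixed linear function of the vectors $v_l=a_lw_l$, and $\theta\mapsto(v_l)_l$ is a submersion. So $J$ has rank $q$ on all of $O$.

For $\bx\in\R^{d_0}$, let $G(\bx)$ be the linear map $(a,w)\mapsto(\langle w,\bx\rangle,a\bx)$. These maps generate the Lorentz algebra $\mathfrak s=\mathfrak{so}(1,d_0)$, which is a simple real Lie algebra for $d_0\ge2$. Up to a positive factor, $\nabla f_i$ is the linear vector field that acts on neuron $l$ by $G(\bx_i)$ if $\bx_i\in S_l$, and by zero otherwise. Let $\mathfrak h\subset\mathfrak s^p$ be the algebra generated by these $q$ elements. We show that $\mathfrak h=\mathfrak s^p$ by the classical argument of Goursat and Ribet.

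Each $S_l$ spans $\R^{d_0}$, so $\mathfrak h$ projects onto each factor. Fix $l\ne l'$, and let $\mathfrak h_{l'}$ be the ideal of the elements of $\mathfrak h$ whose component $l'$ vanishes. Its projection on factor $l$ is an ideal of $\mathfrak s$, so it is $0$ or $\mathfrak s$. If it were $0$, component $l$ would be the image of component $l'$ under a surjective, hence bijective, linear map of $\mathfrak s$. The two components would then vanish together. But $S_l\ne S_{l'}$, so some generator vanishes in exactly one of them. Thus $\mathfrak h_{l'}$ projects onto factor $l$ for every $l'\ne l$.

An iterated bracket with one entry from each of these ideals vanishes outside factor $l$. Such brackets span that factor, because $[\mathfrak s,\mathfrak s]=\mathfrak s$. This proves $\mathfrak h=\mathfrak s^p$.

Since $a_l\ne0$, the space $\mathfrak s\cdot(a_l,w_l)$ is the $d_0$-dimensional tangent space of the level set of $a_l^2-|w_l|^2$. So $\Psi=(a_l^2-|w_l|^2)_{l\le p}$ is a complete set of conservation laws.

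Given $v_l\ne0$, the equation $a_l^2-|v_l|^2/a_l^2=\Psi_l(\theta_0)$ has a unique solution $a_l$ of the prescribed sign, and it depends continuously on $v_l$. In the variables $v_l$, the sign conditions and the equation $f=0$ define a convex set. The segment from $v(\theta_0)$ to $v(\theta^*)$ therefore lifts to a path in $\Gamma$ that starts at $\theta_0$ and keeps $\Psi$ constant. Its endpoint has the same $v_l$ and the same signs as $\theta^*$, so it computes the same function.

\paragraph{Quadratic networks.}
Let $O$ be the set of invertible matrices and $G_i=\bx_i\bx_i^\top$. The field $\nabla f_i$ is a positive multiple of $\theta\mapsto G_i\theta$, so $J$ has rank $q$ on $O$. For $i\ne j$, the matrix commutators are
\begin{align*}
[G_i,G_j]&=\langle\bx_i,\bx_j\rangle\,(\bx_i\wedge\bx_j),\\
[G_i,\bx_i\wedge\bx_j]&=|\bx_i|^2(\bx_i\bx_j^\top+\bx_j\bx_i^\top)-2\langle\bx_i,\bx_j\rangle G_i .
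\end{align*}
The algebra generated by the $G_i$ thus contains every $\bx_i\bx_j^\top$, and hence all matrices. So $\mathfrak g(\theta)$ is the whole parameter space, and we can take $p=0$.

Put $X(s)=(1-s)\theta_0\theta_0^\top+s\,\theta^*\theta^{*\top}$ and $\omega(s)=X(s)^{1/2}X(0)^{-1/2}\theta_0$. Then $\omega$ is continuous, $\omega(0)=\theta_0$, and $\omega(s)\omega(s)^\top=X(s)$. It lies in $\Gamma$ for $s<1$, and $\omega(1)$ computes the same function as $\theta^*$. Apply Theorem \ref{thm:steer} to the part of $\omega$ up to a value of $s$ close enough to $1$. \qed

\end{document}
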